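\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Counting Proof of the Semantic Private Information Retrieval Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the capacity theorem of Vithana, Banawan and Ulukus for semantic private information retrieval (PIR). There are $N$ replicated, non-colluding databases and $K$ messages of sizes $L_1\geq\dots\geq L_K$. The theorem says that zero-error private retrieval needs an expected download of $L_1+L_2/N+\dots+L_K/N^{K-1}$ symbols. As in the original work, this is attained when the sizes are all multiples of $N-1$ or all multiples of $N^K$. Other sizes cost fewer than $N$ extra symbols. Our converse uses one counting inequality and the concavity of the logarithm: fixing the content of the first message turns a scheme of cost $c$ into a scheme for the other messages of cost at most $N(c-L_1)$. No entropy is needed when each query determines the length of its answer, and changing one line covers downloads measured by entropy. Achievability uses known codes.
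\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{CKGS}, a user downloads one of $K$ messages from $N$ databases, and no single database may learn which one. Sun and Jafar \cite{SJ} determined the smallest possible download for messages of equal size. Vithana, Banawan and Ulukus \cite{VBU} allowed the messages to differ in size and popularity, called this problem semantic PIR, and found its capacity.

The converse proofs that we know for these results all work with conditional information measures. Reference \cite{SJ} uses two lemmas on conditional mutual information, one to start a recursion and one to continue it; see also \cite[Lemmas 1 and 2]{TSC}. Reference \cite{VBU} adapts this recursion to unequal sizes in a chain of more than twenty steps. The extension to colluding databases in \cite{NAU} also uses Han's inequality. The closest argument to ours is in the work of Sun and Jafar on locally decodable codes \cite{LDC}. It applies an entropy inequality for fixed queries along an $N$-ary tree of decoding sets, and bounds the maximum download for messages of equal size.

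In this paper, we prove the converse by a reduction from $K$ messages to $K-1$. Suppose that the user retrieves $W_1$ by downloading $d$ bits. There are at most $2^d$ possible outcomes, and they are divided among the $2^{L_1}$ values of $W_1$. Once $W_1$ is fixed, each database is therefore left with at most $2^{d-L_1}$ possible answers on average. What remains is a private scheme for the other messages, of cost at most $N(d-L_1)$, and induction finishes the proof. The argument needs no mutual information, chain rule, Markov chain, symmetrization or tree, and it examines the retrieval of only one message.

Several ideas here come from earlier work. Eliminating the messages one at a time is due to \cite{SJ}, and an induction on $K$ with entropies appears in \cite{BU}. Our counting inequality is a combinatorial counterpart of \cite[Lemma 1]{LDC}. Blackburn, Etzion and Paterson \cite{BEP} used counting to bound the worst-case download by $NL/(N-1)$ from below when there are sufficiently many messages of size $L$. We claim no new code. Our scheme is the code of Tian, Sun and Chen \cite{TSC}, which has antecedents in \cite{CKGS,SRR}, with blocks of unequal sizes as in the second scheme of \cite{VBU}. We only shorten its analysis. Our contribution is the counting converse for the exact expected download.

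The proof of the capacity theorem is self-contained. Its core is Sections~\ref{sec:scheme} and~\ref{sec:reduction}.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{VBU}. Each of $N\geq1$ non-colluding databases stores $W=(W_1,\dots,W_K)$. The messages are independent, $W_k$ is uniform on $\F_s^{L_k}$, and $L_1\geq\dots\geq L_K\geq1$. Logarithms are to base $s$. The demand $\theta$ equals $k$ with probability $p_k>0$.

To retrieve $W_k$, the user draws queries $Q_1^{[k]},\dots,Q_N^{[k]}$ independently of $W$ and sends one to each database. An answer is determined by the query and by $W$. We therefore identify a query with the function $q$ that it asks the database to evaluate. The answer $q(W)$ has $\ell(q)\geq0$ symbols; other ways of measuring it are treated in Section~\ref{sec:entropy}. A scheme must meet two conditions.

\textbf{Correctness:} With probability one, the queries $q_1,\dots,q_N$ drawn for demand $k$ are such that $W_k$ is a function of $(q_1(W),\dots,q_N(W))$. This applies to every value of $W$, since decoding has zero error and every value has positive probability.

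\textbf{Privacy:} The query received by each database is independent of $\theta$. Since all $p_k>0$, this means that for each $n$ the distribution of $Q_n^{[k]}$ does not depend on $k$.

By privacy, the expected download
\begin{align}
\E[D]=\sum_{n=1}^N\E\,\ell\big(Q_n^{[k]}\big)
\end{align}
is the same for all $k$. The rate is $\E[L]/\E[D]$, where $\E[L]=\sum_k p_kL_k$, and the capacity $C$ is its supremum over all schemes. Since $\E[L]$ does not depend on the scheme, the problem is to minimize $\E[D]$.

\section{Main Results and Discussions}

Define
\begin{align}
D^*=L_1+\frac{L_2}{N}+\dots+\frac{L_K}{N^{K-1}}.
\end{align}
The following is \cite[Theorem 1]{VBU}, with its conventions on message sizes made explicit.

\begin{theorem}\label{thm}
Every scheme has $\E[D]\geq D^*$. If the sizes $L_k$ are all multiples of $N-1$, or all multiples of $N^K$, then some scheme has $\E[D]=D^*$, and so
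\begin{align}\label{capacity}
C=\left(\frac{L_1}{\E[L]}+\frac1N\frac{L_2}{\E[L]}+\dots+\frac{1}{N^{K-1}}\frac{L_K}{\E[L]}\right)^{-1}.
\end{align}
For arbitrary sizes, some scheme has $\E[D]<D^*+N$. Hence the capacity for sizes $tL_1,\dots,tL_K$ tends to the right side of \eqref{capacity} as $t\to\infty$.
\end{theorem}

We prove achievability in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}.

\begin{remark}
The two divisibility conditions are those assumed by the two schemes of \cite{VBU}. Some condition is needed for exact equality. Take $K=2$ and $L_1=L_2=1$. Let $\alpha$ be the expected number of answers that consist of one symbol which alone determines $W_2$. By privacy, $\alpha$ is the same for both demands. Such an answer is a relabeling of $W_2$, so retrieving $W_1$ takes a further symbol, and $\E[D]\geq1+\alpha$. Retrieving $W_2$ without such an answer takes at least two symbols, so $\E[D]\geq2-\alpha$. Thus $\E[D]\geq3/2$, which exceeds $D^*$ when $N\geq3$.
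\end{remark}

The same reduction applies when some leakage is allowed. We record this as a by-product; Theorem~\ref{thm} does not depend on it.

\begin{proposition}\label{prop}
Let $N\geq2$, $\epsilon\geq0$ and $L_1=\dots=L_K=L$. Replace privacy by the condition $P(Q_n^{[k]}=q)\geq e^{-\epsilon}P(Q_n^{[j]}=q)$ for all $n,q,j,k$. Then the expected download for some demand is at least
\begin{align}\label{leaky}
\frac{N-r^{1-K}}{N-1}\,L,\qquad\text{where } r=1+(N-1)e^{-\epsilon}.
\end{align}
\end{proposition}

\begin{remark}
The entropy recursion gave the lower bound $L\sum_{k=0}^{K-1}(Ne^{\epsilon})^{-k}$ for this problem \cite{SATL}. Zhao, Huang, Tian and Sprintson \cite[Theorem 2]{ZHTS} attain \eqref{leaky} with $L=N-1$, and show that it is the best value over all probability assignments for the code of \cite{TSC}. Proposition~\ref{prop} shows that it is the best value over all schemes. We are not aware of an earlier proof of this.
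\end{remark}

\section{Achievability Proof}\label{sec:ach}

If $N=1$, downloading everything costs $D^*$. Assume $N\geq2$.

\subsection{The Scheme}\label{sec:scheme}

Let every $L_k$ be a multiple of $N-1$. Cut $W_k$ into equal blocks $W_{k,1},\dots,W_{k,N-1}$, and let $W_{k,0}$ be the empty string. A vector $x\in\mathbb{Z}_N^K$ requests the sum
\begin{align}
W_{1,x_1}+W_{2,x_2}+\dots+W_{K,x_K},
\end{align}
where the summands are padded with zeros to the length of the longest one. The user draws $X$ uniformly from $\mathbb{Z}_N^K$ and sends $X+ne_\theta$ to database $n$, where $e_\theta$ is the $\theta$th unit vector.

\textbf{Correctness:} The $N$ requests agree outside coordinate $\theta$, and that coordinate takes every value once. The answers are thus $\sigma,\ \sigma+W_{\theta,1},\dots,\sigma+W_{\theta,N-1}$ for some string $\sigma$, in an order known to the user. Subtracting $\sigma$ gives $W_\theta$.

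\textbf{Privacy:} Each request is uniform on $\mathbb{Z}_N^K$, whatever $\theta$ is.

\textbf{Rate:} The first nonzero coordinate of a request is the $k$th with probability $(N-1)/N^k$. The answer then has $L_k/(N-1)$ symbols, since the sizes are nonincreasing. The zero request has an empty answer. Hence
\begin{align}
\E[D]=N\sum_{k=1}^K\frac{N-1}{N^k}\cdot\frac{L_k}{N-1}=D^*.
\end{align}

For arbitrary sizes, pad each message to the next multiple of $N-1$. This keeps the sizes in order and adds at most $(N-2)\sum_kN^{1-k}<N$ to the expected download.

\subsection{Example: $N=2$, $K=2$, $L_1=2$ bits, $L_2=1$ bit}\label{sec:example}

Let $W_1=(a_1,a_2)$ and $W_2=b$. The requests $00$, $01$, $10$, $11$ return the empty string, $b$, $(a_1,a_2)$ and $(a_1+b,a_2)$, respectively. Two requests that differ only in coordinate $k$ reveal $W_k$. The expected download is $2\cdot\frac{0+1+2+2}{4}=\frac52=D^*$.

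\subsection{Sizes That Are Multiples of $N^K$}

This subsection only removes the padding loss for the sizes covered by the first scheme of \cite{VBU}. It applies the code of \cite{SJ} to slices of the messages. As we recall, such a slicing also appears in the journal version of \cite{VBU}.

Put $L_{K+1}=0$. Slice $j$ consists of positions $L_{j+1}+1,\dots,L_j$ of $W_1,\dots,W_j$. Cut it into pieces of $N^j$ positions. We treat all pieces independently, and use the dummy demand $1$ in slice $j$ when $\theta>j$. Since
\begin{align}
D^*=\sum_{j=1}^K\frac{L_j-L_{j+1}}{N^j}\,(N+N^2+\dots+N^j),
\end{align}
it suffices to serve $j$ messages of $N^j$ symbols each with download $N+\dots+N^j$.

The user puts the symbols of each message in an independent, private, uniformly random order. A \emph{fresh} symbol is the next unused one. The user asks each database for one fresh symbol of $W_\theta$. Then, for each database $n$ and each nonempty $S\subseteq\{1,\dots,j\}\setminus\{\theta\}$, the user does the following $(N-1)^{|S|-1}$ times: ask database $n$ for a sum $\sigma$ of fresh symbols, one from each message in $S$, and ask each other database for $\sigma$ plus a fresh symbol of $W_\theta$.

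For every nonempty $T\subseteq\{1,\dots,j\}$, each database is asked for $(N-1)^{|T|-1}$ sums over the messages in $T$, and it sees no symbol twice. The sums are sent in a fixed order of the sets $T$. The request is then uniform over all such lists, which gives privacy. Each message occurs in $\sum_{T\ni\theta}(N-1)^{|T|-1}=N^{j-1}$ sums per database. So fresh symbols never run out, and all $N^j$ symbols of $W_\theta$ are used and recovered. The download is $N\sum_{T\neq\emptyset}(N-1)^{|T|-1}=N(N^j-1)/(N-1)$, as required.

\section{Converse Proof}\label{sec:conv}

\subsection{Fixing One Message}\label{sec:reduction}

Let $|q|$ be the number of distinct answers that the query $q$ can produce. Define the \emph{cost} of a scheme $\Pi$ by
\begin{align}
c(\Pi)=\sum_{n=1}^N\E\log\big|Q_n^{[k]}\big|.
\end{align}
By privacy, this does not depend on $k$. Since $|q|\leq s^{\ell(q)}$, we have $\E[D]\geq c(\Pi)$. We prove $c(\Pi)\geq D^*$ by induction on $K$.

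For $w\in\F_s^{L_1}$, let $q^w$ be the function $q$ with its first argument fixed at $W_1=w$. Replacing every query $q$ by $q^w$ gives a scheme $\Pi^w$ for $W_2,\dots,W_K$. Indeed, the answers still determine the desired message, and identically distributed queries remain identically distributed. The latter also holds for the queries of demand $1$, so
\begin{align}\label{fixed}
c(\Pi^w)=\sum_{m=1}^N\E\log\big|(Q_m^{[1]})^w\big|.
\end{align}
When $K=1$, we take \eqref{fixed} as the definition of $c(\Pi^w)$, and it equals $0$.

Fix queries $q_1,\dots,q_N$ that retrieve $W_1$, and fix a database $m$. The $N$ answers determine the pair $(W_1,q_m(W))$. So there are no more such pairs than tuples of answers:
\begin{align}\label{count}
\sum_w|q_m^w|\leq\prod_{n=1}^N|q_n|.
\end{align}
Divide by $s^{L_1}$ and use the concavity of the logarithm. With $w$ uniform on $\F_s^{L_1}$, we get
\begin{align}\label{logcount}
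\E_w\log|q_m^w|\leq\sum_{n=1}^N\log|q_n|-L_1.
\end{align}
Sum over $m$ and average over the queries of demand $1$. By \eqref{fixed},
\begin{align}\label{reduce}
\E_w\,c(\Pi^w)\leq N\big(c(\Pi)-L_1\big).
\end{align}
For $K=1$, this says $c(\Pi)\geq L_1$. For $K\geq2$, the induction hypothesis applies to every $\Pi^w$, and \eqref{reduce} gives
\begin{align}
c(\Pi)\geq L_1+\frac1N\left(L_2+\frac{L_3}{N}+\dots+\frac{L_K}{N^{K-2}}\right)=D^*.
\end{align}
This completes the proof of Theorem~\ref{thm}. \hfill$\blacksquare$

\medskip
In the example of Section~\ref{sec:example}, fixing $W_1$ leaves the four requests with $1,2,1,2$ possible answers. The cost falls from $\frac52$ to $1=2(\frac52-2)$, so \eqref{reduce} holds with equality.

\subsection{Downloads Measured by Entropy}\label{sec:entropy}

The schemes of \cite{VBU} count symbols, as we have done, while its converse charges each answer its entropy. To cover that measure, replace $\log|q|$ by $H(q(W))$ in the definition of the cost. Only \eqref{logcount} needs a new justification. For fixed queries that retrieve $W_1$, with answers $A_n=q_n(W)$, it becomes
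\begin{align}
H(A_m\mid W_1)=H(W_1,A_m)-L_1\leq\sum_{n=1}^NH(A_n)-L_1.
\end{align}
This holds for the same reason as \eqref{count}: the answers determine $(W_1,A_m)$. In this form it is the unconditioned case of \cite[Lemma 1]{LDC}. Fixing $W_1$ does not change the distribution of the other messages, so the rest of the proof is unchanged. For the random answers $A_n^{[k]}=Q_n^{[k]}(W)$, it gives
\begin{align}
\sum_{n=1}^NH\big(A_n^{[k]}\big)\geq\sum_{n=1}^NH\big(A_n^{[k]}\,\big|\,Q_n^{[k]}\big)\geq D^*.
\end{align}
In particular, the bound $\E[D]\geq D^*$ also holds if each query is answered with a prefix-free code whose lengths depend on $W$.

\subsection{Proof of Proposition~\ref{prop}}

The cost $c_k=\sum_n\E\log|Q_n^{[k]}|$ now depends on the demand. Put $\Delta=NL-(N-1)\max_kc_k$. It suffices to show that $\Delta\leq Lr^{1-K}$. For $K=1$, this is the bound $c_1\geq L$ proved above.

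Let $K\geq2$. Inequality \eqref{logcount} does not use privacy. Summing and averaging it as before, we find a value $w$ such that fixing $W_1=w$ lowers $c_1$ by at least $c_1-N(c_1-L)\geq\Delta$. The saving $\log|q|-\log|q^w|$ is nonnegative for every query. The leakage condition therefore implies that every $c_k$ falls by at least $e^{-\epsilon}\Delta$. The scheme $\Pi^w$ satisfies the same leakage condition, and its value of $\Delta$ is at least $\Delta+(N-1)e^{-\epsilon}\Delta=r\Delta$. By induction, $r\Delta\leq Lr^{2-K}$. \hfill$\blacksquare$

\section{Conclusion and Discussion}

We derived the semantic PIR converse from the count \eqref{count}. Fixing $W_1$ leaves each database with no more possible answers than all $N$ databases have together, which accounts for the factor $N$. Privacy lets us compute the cost of the remaining scheme from the queries for $W_1$. The priors enter only through $\E[L]$, and the order of the sizes is used only for achievability. With equal sizes, the same argument proves the zero-error capacity theorem of \cite{SJ}.

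\end{document}
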